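\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}[section]
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\DeclareMathOperator*{\avg}{avg}

\title{A short proof of the central limit theorem\\ for rooted subgraph densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rooted subgraph density records how often a small shape occurs around one vertex of a network. Maugis showed that, in inhomogeneous random graphs, these densities are jointly asymptotically Normal above the threshold at which rooted copies appear. We give a short, self-contained proof. Its combinatorial part is one inequality, obtained by reading a list of overlapping copies once forwards and once backwards. The variance is bounded below by averaging out the kernel, which leaves an Erd\H{o}s--R\'enyi graph. The proof covers sparse and dense graphs, joint limits, and normalization by the observed edge density. We also correct the centering in the original statement, and exclude two degenerate cases in which that statement can fail.
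\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of Maugis~\cite[Theorem~1]{maugis}, the joint limit law of the rooted subgraph densities at a vertex of an inhomogeneous random graph. The proof consists of two lemmas and quotes no result about random graphs.

Rooted counts, such as the degree of a vertex or the number of triangles through it, describe a network locally. In the Erd\H{o}s--R\'enyi model they were studied by Ruci\'nski and Vince~\cite{rv} and by Spencer~\cite{spencer}. Their limit law under a general kernel is what allows one to test, vertex by vertex, whether a fitted model explains the data~\cite{maugis}.

The closest earlier proofs descend from Ruci\'nski's moment argument for global counts~\cite{rucinski}. A central moment is a sum over tuples of copies, and the difficulty is to discard the tuples that do not split into overlapping pairs. Maugis does this through a product formula for rooted counts and an induction that removes one well-chosen copy at a time, and then refactorizes the remaining terms. The textbook argument~\cite[Theorem~6.5]{jlr} sorts tuples by the connected components of their overlap graph. \v{S}ileikis and Warnke~\cite[Claim~17]{sw} note that it extends to rooted counts under a constant kernel. Global counts can also be treated by Stein's method~\cite{bkr,cccb} or by cumulants~\cite{janson,mikhailov,lp}. These approaches combine a general normality criterion with an estimate over connected families of copies.

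We keep the method of moments and shorten it in two places. First, we bound the weight of a tuple by exposing its copies in some order, do the same in the opposite order, and multiply the two bounds. This discards all unwanted tuples at once, with no induction, no decomposition into components and no auxiliary normality criterion. It applies unchanged to shapes that fluctuate on different scales. Second, we view the graph as the intersection of an Erd\H{o}s--R\'enyi graph with an independent dense graph, and condition on the former. This removes the kernel from the lower bound on the variance. It also shows that dividing by the observed edge density cannot cancel the fluctuations.

We have not seen these two devices used for this problem. The other ingredients are standard. The expansion over tuples, the subgraph weights and the Erd\H{o}s--R\'enyi variance computation are as in~\cite{rucinski,jlr}. High moments are used as tail bounds as in~\cite{sw}. When the density parameter tends to one we use Hoeffding's projection~\cite{hoeffding}.

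\paragraph{Outline} Section~\ref{setting} defines the model and the statistic. Section~\ref{theory} explains the argument, states the theorem and compares it with the statement in~\cite{maugis}. Section~\ref{discussion} is a brief discussion. The complete proof is in Appendix~\ref{proof}.

\section{Setting: rooted copies in random graphs}\label{setting}

We use the model and statistic of~\cite{maugis}; see also~\cite{bjr,bcl}. A graph $H$ has $|H|$ vertices and $e(H)$ edges.

\begin{Definition}[Inhomogeneous random graph]
Let $\kappa:[0,1]^2\to[0,1]$ be symmetric and measurable, with $\lambda=\iint\kappa>0$, and let $\rho=\rho_n\in(0,1)$. Take independent uniform variables $x_p$ and $u_{pq}$ on $[0,1]$, indexed by the elements and the unordered pairs of $[n]$. The graph $G=G_n$ on $[n]$ contains the edge $pq$ when $u_{pq}<\rho\,\kappa(x_p,x_q)$.
\end{Definition}

We fix a vertex $i$ and a value $x\in[0,1]$. Except in Remark~\ref{second}, all probabilities are conditional on $x_i=x$.

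\begin{Definition}[Rooted graph and copy]
A rooted graph is a graph $F$ with a distinguished vertex $v$. A copy of $F$ is an injection $\alpha$ from its vertices into $[n]$ with $\alpha(v)=i$. We also write $\alpha$ for the image of $F$ in the complete graph on $[n]$, and $\avg_\alpha$ for the average over all copies.
\end{Definition}

\begin{Definition}[Rooted density]
For a rooted graph $F$ with $e(F)\ge1$, put
\[
Y_F=\rho^{-e(F)}\avg_\alpha\II\{\alpha\subset G\},\qquad
R=\frac{e(G)}{\rho\binom n2},\qquad
s_i(F,G)=\frac{Y_F}{R^{e(F)}},
\]
with $s_i(F,G)=0$ when $G$ has no edge.
\end{Definition}

All images arise from equally many injections, so $s_i(F,G)$ is the statistic of~\cite[Definition~3]{maugis}. It does not involve $\rho$. The mean of $Y_F$ is
\[
s_x(F,\kappa)=\E\prod_{pq\in\alpha}\kappa(x_p,x_q),
\]
where $\alpha$ is any copy of $F$.

\section{Theory: joint Normal limit of rooted densities}\label{theory}

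Say that two copies \emph{overlap} if they share a vertex other than $i$. When copies are laid down one after another, a copy of $F$ that overlaps its predecessors costs a small factor, at most a number $\epsilon_F$. For sparse graphs, the standard deviation of $Y_F$ has order $\sqrt{\epsilon_F}$.

A tuple contributes to a central moment only if each of its copies overlaps another one, which comes either earlier or later. Each copy therefore pays $\epsilon_F$ in the forward reading or in the backward reading. In the geometric mean it pays $\sqrt{\epsilon_F}$, which is what standardization requires. A copy that overlaps two others can be listed between them, and then it pays in both readings. Hence only pairings survive, and the moments are Gaussian.

\begin{Theorem}[Limit law of rooted densities]\label{main}
Let $F$ be a rooted graph with at least one edge, and put
\[
m=\max_{v\in H\subset F,\ |H|>1}\frac{e(H)}{|H|-1},\qquad
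\theta=\lambda^{-e(F)}s_x(F,\kappa).
\]
\begin{enumerate}
\item[(i)] If $n\rho^m\to0$, then $s_i(F,G)\to_p0$. If $n\rho^m\to\infty$, then $s_i(F,G)\to_p\theta$.
\item[(ii)] Suppose that $n\rho^m\to\infty$ and $s_x(F,\kappa)>0$. Suppose also that the root of $F$ is not isolated and that $n(1-\rho)\to\infty$. Then
\[
T_F=\frac{s_i(F,G)-\theta}{\sqrt{\var s_i(F,G)}}
\xrightarrow{\ \mathcal L\ }\mathrm{Normal}(0,1).
\]
\item[(iii)] If $F_1,\dots,F_d$ each satisfy the hypotheses of (ii), then $(T_{F_1},\dots,T_{F_d})$ converges in law to $\mathrm{Normal}(0,\Sigma)$ along every subsequence on which its covariance matrix tends to a limit $\Sigma$. If $\limsup\rho<1$, all mixed moments converge as well.
\end{enumerate}
\end{Theorem}

The matrices in (iii) are correlation matrices, so every subsequence has a further subsequence to which (iii) applies.

\begin{Remark}[Comparison with the original statement]\label{compare}
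Theorem~\ref{main} differs from Theorem~1 in the arXiv version of~\cite{maugis} in three places. Each change answers a counterexample. Write $K_2$ for the edge rooted at one end, and $D$ for the graph made of an isolated root and one edge.
\begin{enumerate}
\item[(a)] The original centers at $s_x(F,\kappa)$. For $\kappa\equiv1/2$ and $F=K_2$ this is $1/2$. But $s_i(F,G)$ is the degree of $i$ divided by the average degree, and tends to $1$. The original centering is right under the usual convention $\iint\kappa=1$. If such a kernel is bounded by $C$, applying Theorem~\ref{main} to $(C\rho,\kappa/C)$ gives $\theta=s_x(F,\kappa)$.
\item[(b)] The original does not exclude an isolated root. Take $F=D$, $\kappa\equiv1$ and $\rho=n^{-3/2}$, so that $n\rho^m=n^{1/4}$. With probability tending to one, $G$ has edges but none at $i$, and then $s_i(F,G)=n/(n-2)$. No standardization has a $\mathrm{Normal}(0,1)$ limit.
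\item[(c)] The original focuses on $\rho\to0$ but does not restrict $\rho$ near $1$. Take $F=K_2$, $\kappa\equiv1$ and $\rho=1-c/n$. The number of non-neighbors of $i$ tends in law to a $\mathrm{Poisson}(c)$ variable $N$, and the average of this number over all vertices tends to $c$. Hence $n(1-s_i(F,G))$ tends in law to $N-c$, and again there is no Normal limit.
\end{enumerate}
The two added hypotheses hold automatically when $F$ is connected and $\limsup\rho<1$.
\end{Remark}

\begin{Remark}[Averages over vertices]\label{second}
Theorem~2 in the arXiv version of~\cite{maugis} is a separate statement, about averages over $i$ of functions of $s_i(F,G)$, and we do not prove it. As printed it needs amending. Indeed $n^{-1}\sum_i s_i(K_2,G)=1$ whenever $G$ has an edge, whereas that theorem gives this average a nondegenerate Normal limit for $\kappa(x,y)=(x+y)/2$ and $\rho=1/\log n$.
\end{Remark}

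\section{Discussion}\label{discussion}

When $\rho$ is known, one may use $Y_F$ in place of $s_i(F,G)$. Theorem~\ref{main} then holds with centering $s_x(F,\kappa)$, by the same proof with $L_F=Y_F-s_x(F,\kappa)$ and no linearization step. For sparse graphs, all that remains is Lemma~\ref{wick} and the conditioning argument leading to~\eqref{ervar}.

Lemma~\ref{wick} uses only two features of the model, labeled (P1) and (P2) below, and its constants do not depend on $\kappa$ or $x$. Unlike Stein's method, our argument does not directly bound a distance to the Normal law.

\appendix
\section{Proof of Theorem~\ref{main}}\label{proof}

We write $\|\cdot\|_r$ for the $L^r$ norm and take $n$ large. Implied constants never depend on $n$ or $\rho$. We use the Cram\'er--Wold device and three other classical facts; see~\cite[Sections~27, 29 and~30]{billingsley} and~\cite{isserlis}.
\begin{itemize}
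\item \emph{Method of moments.} If all moments of a sequence of real random variables tend to those of a Normal law, the sequence converges to that law.
\item \emph{Isserlis' formula.} Centered jointly Normal variables satisfy $\E N_1\cdots N_k=\sum_\pi\prod_{\{a,b\}\in\pi}\E N_aN_b$. Here and below, $\pi$ runs over the partitions of $[k]$ into pairs, and the sum is empty for odd $k$.
\item \emph{Lindeberg's theorem.} A sum of independent centered variables, all bounded by a constant that tends to $0$, converges to $\mathrm{Normal}(0,\tau^2)$ if its variance tends to $\tau^2\ge0$.
\end{itemize}

\subsection{Moments of rooted counts}

The model has the following two properties.
\begin{enumerate}
\item[(P1)] For any fixed graph $U$ with vertices in $[n]$, $\P(U\subset G)\le\rho^{e(U)}$.
\item[(P2)] If no copy in one family overlaps a copy in another, the two families of events $\{\alpha\subset G\}$ are independent.
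\end{enumerate}
The second holds because $x_i$ is fixed, so that the two families involve disjoint sets of the variables $x_p$ and $u_{pq}$.

Give a rooted graph $H$ the weight $w(H)=n^{|H|-1}\rho^{e(H)}$, and put
\[
\epsilon_F=\max_{v\in H\subset F,\ |H|>1}\frac1{w(H)},\qquad
Z_F=\frac{Y_F-\E Y_F}{\sqrt{\epsilon_F}}.
\]
Each $H$ in this maximum has $w(H)\ge(n\rho^m)^{|H|-1}$. Hence $\epsilon_F\le1/(n\rho^m)$ whenever $n\rho^m\ge1$.

\begin{Lemma}[Approximate Isserlis formula]\label{wick}
Let $F_1,\dots,F_k$ be rooted graphs, not necessarily distinct, with $\epsilon_t=\epsilon_{F_t}\le1$. Write $Z_t=Z_{F_t}$. Then $\E Z_1\cdots Z_k=O(1)$, and
\begin{equation}\label{wickeq}
\E Z_1\cdots Z_k=\sum_\pi\prod_{\{a,b\}\in\pi}\E Z_aZ_b+O\big(\max_t\sqrt{\epsilon_t}\,\big).
\end{equation}
In particular, $\|Z_t\|_r=O(1)$ for every $r\ge1$.
\end{Lemma}

\begin{proof}
Let $\xi_\alpha=\II\{\alpha\subset G\}-\P(\alpha\subset G)$. Then $Z_t=c_t\sum_\alpha\xi_\alpha$, the sum being over the copies of $F_t$, with $c_t=O\big(1/(w(F_t)\sqrt{\epsilon_t})\big)$. The moment and the sum over pairings in~\eqref{wickeq} are therefore $\prod_tc_t$ times the sums, over all tuples $(\alpha_1,\dots,\alpha_k)$ of copies of $F_1,\dots,F_k$, of
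\[
M=\E\xi_{\alpha_1}\cdots\xi_{\alpha_k}
\qquad\text{and}\qquad
M'=\sum_\pi\prod_{\{a,b\}\in\pi}\E\xi_{\alpha_a}\xi_{\alpha_b}.
\]
If some entry of the tuple overlaps no other entry, then $M=M'=0$ by (P2). If every entry overlaps exactly one other, the overlaps define a pairing. By (P2), $M$ factorizes over this pairing and every other pairing contributes zero to $M'$, so $M=M'$.

Let $U=\bigcup_t\alpha_t$. When multiplied out, $M$ and $M'$ are signed sums of boundedly many products $\prod_j\P(W_j\subset G)$ with $\bigcup_jW_j=U$. By (P1), both are $O(\rho^{e(U)})$. Under the permutations of $[n]$ fixing $i$, the tuples form boundedly many orbits, and the orbit of a tuple has at most $n^{|U|-1}$ members. So an orbit contributes $O(Q)$ to the moment and to the sum over pairings, where
\[
Q=\frac{w(U)}{\prod_t\big(w(\alpha_t)\sqrt{\epsilon_t}\,\big)}.
\]
It remains to show that $Q\le1$ if every entry overlaps another, and that $Q\le\sqrt{\epsilon_{t_0}}$ if in addition some $\alpha_{t_0}$ overlaps two others.

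List the entries in any order. Let $H_t$ be the intersection of $\alpha_t$ with the union of the entries listed before it, or the single vertex $i$ for the first entry. Counting vertices and edges gives
\begin{equation}\label{oneway}
\frac{w(U)}{\prod_tw(\alpha_t)}=\prod_t\frac1{w(H_t)}
\le\prod_{t:\ \alpha_t\text{ overlaps an earlier entry}}\epsilon_t .
\end{equation}
Multiply~\eqref{oneway} by the same inequality for the reversed list. If every entry overlaps another, each $\epsilon_t$ appears on the right at least once, so $Q^2\le1$. If moreover $\alpha_{t_0}$ overlaps two others, choose a list that places it between them. Then $\epsilon_{t_0}$ appears twice, and $Q^2\le\epsilon_{t_0}$.
\end{proof}

\subsection{From counts to densities}

Recall that $K_2$ is the rooted edge and that $D$ is an isolated root together with one edge. Sorting the edges of $G$ by whether they contain $i$ gives
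\begin{equation}\label{edges}
R=Y_D+\frac2n\,(Y_{K_2}-Y_D),\qquad \E Y_D=\lambda .
\end{equation}
We have $\epsilon_D=\max\{1/n,1/(n^2\rho)\}\le1/(n\rho)=\epsilon_{K_2}$. Every rooted graph $F$ with an edge contains $D$ or $K_2$, so $\epsilon_D\le\epsilon_F$.

\begin{Lemma}[Linear approximation]\label{linear}
Assume the hypotheses of Theorem~\ref{main}(ii). Write $e=e(F)$, $\mu=s_x(F,\kappa)$, $\sigma_F^2=\var s_i(F,G)$ and
\[
L_F=\theta\,\big\{(Y_F/\mu-1)-e\,(Y_D/\lambda-1)\big\}.
\]
Then $\sigma_F^2=\Omega\big((1-\rho)\epsilon_F\big)$, and $\|T_F-L_F/\sigma_F\|_r\to0$ for every $r\ge1$.
\end{Lemma}

\begin{proof}
The root is not isolated, so $1/(n\rho)\le\epsilon_F\to0$, and hence $\epsilon_D=1/n$.

\medskip\noindent\textbf{Linearizing:}
Let $\Delta=s_i(F,G)-\theta-L_F$. By Lemma~\ref{wick} and~\eqref{edges}, for every $r$,
\[
\|Y_F-\mu\|_r=O(\sqrt{\epsilon_F}),\quad
\|R-Y_D\|_r=O(1/n),\quad
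\|R-\lambda\|_r=O(1/\sqrt n).
\]
The map $z\mapsto z^{-e}$ has bounded first and second derivatives on $[\lambda/2,\infty)$. So on the event $R\ge\lambda/2$, Taylor's formula applied to $\mu R^{-e}+(Y_F-\mu)R^{-e}$ gives
\[
|\Delta|=O\big(|R-\lambda|^2+|Y_F-\mu|\,|R-\lambda|+|R-Y_D|\big).
\]
By Markov's inequality, the complementary event has probability $O(n^{-k})$ for every $k$. On that event $|\Delta|=O(n^{2e})$, because $s_i(F,G)\le n^{2e}$ and $Y_F,Y_D\le\rho^{-e}\le n^e$. Therefore $\|\Delta\|_r=O(\epsilon_F)$ for every $r$.

\medskip\noindent\textbf{Averaging out the kernel:}
Realize $G$ as $A\cap B$. Here $B$ is drawn with edge probabilities $\kappa(x_p,x_q)$, and $A$ is an independent Erd\H{o}s--R\'enyi graph with edge probability $\rho$. Let $Y^A_F$ and $Y^A_D$ denote $Y_F$ and $Y_D$ computed in $A$. Each copy of $F$ lies in $B$ with probability $\mu$, so $\E[Y_F\mid A]=\mu Y_F^A$. Likewise $\E[Y_D\mid A]=\lambda Y_D^A$. Hence
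\[
\|L_F\|_2\ge\big\|\E[L_F\mid A]\big\|_2\ge\theta\Big(\sqrt{\var Y_F^A}-e\sqrt{\var Y_D^A}\,\Big).
\]
Choose $H$ attaining the maximum that defines $\epsilon_F$. It has an edge, since $w(H)\le n\rho<n$. Among pairs $(\alpha,\beta)$ of copies of $F$, a proportion at least $n^{1-|H|}$ agree on the vertices of $H$. All terms in the following average are nonnegative, so
\begin{equation}\label{ervar}
\var Y_F^A=\avg_{\alpha,\beta}\big(\rho^{-e(\alpha\cap\beta)}-1\big)
\ge n^{1-|H|}\big(\rho^{-e(H)}-1\big)\ge(1-\rho)\,\epsilon_F .
\end{equation}
On the other hand, $Y_D^A$ is a scaled binomial variable, with variance $(1-\rho)/\big(\rho\binom{n-1}2\big)=O\big((1-\rho)\epsilon_F/n\big)$. Thus $\var L_F=\Omega\big((1-\rho)\epsilon_F\big)$.

Finally, $\epsilon_F/(1-\rho)\le1/\big(n\rho^m(1-\rho)\big)\to0$, as one sees by treating $\rho\le1/2$ and $\rho>1/2$ separately. So $\|\Delta\|_r=o\big(\sqrt{\var L_F}\big)$ for every $r$. It follows that $\sigma_F^2/\var L_F\to1$ and $\|\Delta\|_r/\sigma_F\to0$, which proves both claims.
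\end{proof}

\subsection{Limits of rooted densities}

\begin{proof}[Proof of Theorem~\ref{main}]
We prove (i) and then (iii). Part (ii) is the case $d=1$ of (iii).

\medskip\noindent\textbf{Convergence in probability:}
Suppose that $n\rho^m\to0$, and let $H$ attain the maximum that defines $m$. If $s_i(F,G)\ne0$, then $G$ contains a copy of $H$. By (P1) this has probability at most $w(H)=(n\rho^m)^{|H|-1}\to0$.

Suppose instead that $n\rho^m\to\infty$. Then $\epsilon_D\le\epsilon_F\to0$, and Lemma~\ref{wick} gives $Y_F\to_ps_x(F,\kappa)$ and $Y_D\to_p\lambda$. Since $\E Y_{K_2}\le1$, \eqref{edges} gives $R\to_p\lambda$. Hence $s_i(F,G)\to_p\theta$.

\medskip\noindent\textbf{Convergence in law when $\limsup\rho<1$:}
Work along the subsequence in (iii), and let $F$ be any of $F_1,\dots,F_d$. By Lemma~\ref{linear} we have $\epsilon_D\le\epsilon_F=O(\sigma_F^2)$. So $L_F/\sigma_F$ is a linear combination of $Z_F$ and $Z_D$ with bounded coefficients. By multilinearity, \eqref{wickeq} holds with error $o(1)$ for any product of the variables $L_{F_a}/\sigma_{F_a}$. These variables are bounded in every $L^r$, so Lemma~\ref{linear} and H\"older's inequality give the same formula for the $T_{F_a}$.

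Also $\E T_{F_a}\to0$, so $\E T_{F_a}T_{F_b}\to\Sigma_{ab}$. By Isserlis' formula, all mixed moments tend to those of $\mathrm{Normal}(0,\Sigma)$. The method of moments, applied to each linear combination, gives convergence in law.

\medskip\noindent\textbf{The boundary case $\rho\to1$:}
By passing to subsequences along which $\rho$ converges, we see that only this case is left. The variables $\zeta_j=(x_j,u_{ij})$, $j\ne i$, are independent. For a copy $\alpha$ of $F$ or $D$, put
\[
\eta_\alpha=\xi_\alpha-\sum_{j\ne i}\E[\xi_\alpha\mid\zeta_j].
\]
The terms with $j\notin\alpha$ vanish, so $\eta_\alpha$ is bounded. Moreover $\E[\eta_\alpha\mid\zeta_j]=0$ for every $j\neq i$. If $\alpha$ and $\beta$ share no vertex outside $\{i,j\}$, then $\eta_\alpha$ and $\eta_\beta$ are independent given $\zeta_j$, and hence uncorrelated. This covers all but a proportion $O(n^{-2})$ of the pairs of copies. Also, a given $j$ lies in a proportion $O(1/n)$ of the copies. Averaging over copies therefore gives
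\[
\Big\|L_F-\sum_{j\ne i}\E[L_F\mid\zeta_j]\Big\|_2=O(1/n),\qquad
\max_{j\ne i}\big\|\E[L_F\mid\zeta_j]\big\|_\infty=O(1/n).
\]
Since $\epsilon_F\ge1/n$, Lemma~\ref{linear} gives $n^2\sigma_F^2=\Omega\big(n(1-\rho)\big)\to\infty$. Hence, for $z\in\mathbb R^d$, the variable $\sum_az_aT_{F_a}$ is within $o(1)$ in $L^2$ of a sum of independent centered variables that are uniformly $o(1)$. Its variance tends to $z^{\top}\Sigma z$. Lindeberg's theorem and the Cram\'er--Wold device complete the proof.
\end{proof}

\end{document}
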